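# Worst-Case Error Amplification by 2^{1/q} in ℓ_q-Minimization for Legendre Chaos of Fixed Degree in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Liu and Yan bound the error of ℓ_q minimization, 0 < q ≤ 1, by the ℓ_q quasinorm of the coefficient tail. We determine the price of replacing it by the ℓ_1 norm in the equality-constrained problem. Take M uniform random samples and the N Legendre polynomials of total degree at most P in d variables. Fix P, q and κ > 0, and let d → ∞ with log²N ≤ M ≤ N^{1−κ}. We prove three results. 1) With probability tending to one, some polynomial, which depends on the samples and has exponentially decaying best-term errors, is reconstructed with an error at least γ2^{1/q} times that of ℓ_1 minimization. Here γ > 0 depends only on P. 2) If M ≤ d^{1−κ}, an ℓ_1-tail estimate holds with constant C_P2^{1/q}, so in this range the lower bound is sharp up to a factor independent of q. 3) If only their restricted isometry condition of order 2s is assumed, the sharp loss is of order (M/s)^{1/q−1}.

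**AMS subject classifications:** 65D05, 41A10, 60B20

**Key words:** Stochastic collocation, ℓ_q-minimization, polynomial chaos, instance optimality, lower bounds.

## 1. Introduction

A polynomial chaos expansion (PCE) with many random inputs usually has far more coefficients than there are affordable model evaluations. Stochastic collocation can resolve this by selecting the interpolant whose coefficients have the least ℓ_1 norm [18]. Guo, Liu and Yan [10] use the ℓ_q quasinorm instead, and report better numerical results with equality constraints and q ≤ 0.1.

Let $\sigma_s(c)_p$ be the ℓ_p distance from $c$ to the $s$-sparse vectors. For exact data, the analysis in [10] gives
$$\|\hat c-c\|_2\le C\,s^{1/2-1/q}\sigma_s(c)_q\qquad\text{if}\quad \delta_{2s}\le\delta<\frac1{1+2^{1/q-1/2}},\tag{1.1}$$
with $C=C(q,\delta)$. This is Theorem 3.3 of [10] in the form proved in its Appendix C. Its application to Legendre expansions, Theorem 3.6, is printed with an ℓ_2 tail, but the proof supports only the ℓ_q tail.

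For small $q$, the right side of (1.1) can greatly exceed the quantity $\sigma_s(c)_1/\sqrt s$ that controls ℓ_1 minimization [3, 6]. Better isometry thresholds, such as the sharp ones known for ℓ_1 [2], do not address this. We ask whether ℓ_q minimization also obeys the ℓ_1-tail estimate, and with what constant.

The closest earlier work is that of Saab and Yılmaz [16]. For Gaussian matrices they extended Wojtaszczyk's quotient property [17] to $q<1$ and obtained ℓ_2 instance optimality in probability, with constants depending on $q$. For $q=1$, related estimates are known for Bernoulli matrices [7] and, with logarithmic losses, for bounded orthonormal systems [1]. We know of no earlier lower bound on the growth of the ℓ_1-tail constant as $q\to0$. For exactly sparse vectors, decreasing $q$ is known to reduce the number of Gaussian measurements needed [5, 9].

We show that, for fixed degree and large dimension, the worst error over the ℓ_1 unit ball is at least of order
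$$2^{1/q}\sqrt{\log(N/M)/M}$$
when $\log^2N\le M\le N^{1-\kappa}$. It is exactly of this order when also $M\le d^{1-\kappa}$.

The idea behind the base 2 is as follows. With $b\approx M/\log(N/M)$, each further $b$ columns can reduce a residual by a factor $e$, and no better rate is possible. The cheapest null vectors therefore have entries proportional to $e^{-n/b}$. About half of the sum of their $q$th powers comes from entries below $2^{-1/q}$. The minimizer can thus prefer the large head of such a vector to its tiny tail.

Section 2 fixes the notation. Section 3 states the results and derives the Legendre estimates from two properties of the sampling matrix. Section 4 concludes, and the appendices contain the remaining proofs.

## 2. Problem setup

### 2.1. Polynomial chaos expansion

Let $z=(z_1,\dots,z_d)$ be uniform on $[-1,1]^d$. Let $\Phi_1,\dots,\Phi_N$, with $N=\binom{d+P}{P}$, be the orthonormal Legendre polynomials of total degree at most $P\ge1$. They satisfy $|\Phi_n|\le K:=3^{P/2}$. Write $f_x=\sum_nx_n\Phi_n$.

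For independent copies $z^{(1)},\dots,z^{(M)}$ of $z$, the measurement matrix $A$ has entries $a_{jn}=\Phi_n(z^{(j)})$ and columns $a_n$. In all statements about this matrix, $P$, $q\in(0,1]$ and $\kappa\in(0,1)$ are fixed, and
$$d\to\infty,\qquad \log^2N\le M\le N^{1-\kappa}.\tag{2.1}$$
Set
$$L=\log(N/M),\qquad b=\lfloor M/L\rfloor .$$
Then $L$ is of order $\log d$, $b\ge\sqrt M/2$, and $\log(N/b)=(1+o(1))L$.

"With high probability" (w.h.p.) means with probability tending to one. Constants denoted by $C$ or $\gamma$, with or without subscripts, are positive and depend only on $P$ unless stated otherwise. The terms $O(\cdot)$ and $o(\cdot)$, and the size required of $d$, may depend on all fixed parameters.

### 2.2. ℓ_q minimization approach

Given data $y\in\mathbb R^M$, we denote by $\hat c$ any global solution of
$$\min\|x\|_q\quad\text{subject to}\quad Ax=y.\tag{2.2}$$
We normalize the objective as
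$$Q(x)=q\,b^{q/2-1}\|x\|_q^q ,$$
so that $Q(x+x')\le Q(x)+Q(x')$. The vector $c_s$ keeps the $s$ largest entries of $c$ in modulus, and $x_S$ is the restriction of $x$ to $S$. The isometry constant $\delta_k$ of a matrix $A$ is the least $\delta$ with $|\|Ax\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $k$-sparse $x$.

## 3. Main results for the ℓ_q recovery

### 3.1. Auxiliary results

Besides standard concentration and symmetrization inequalities, we use two published results.

**Lemma 3.1** (Carbery–Wright [4]). *For each $D\ge1$ there is $C_D$, independent of $d$, such that every nonzero polynomial $g$ of degree at most $D$ satisfies*
$$\mathbb P\big(|g(z)|\le t\|g\|_{L^2}\big)\le C_Dt^{1/D}\quad(t>0),\qquad \|g\|_{L^{12}}\le C_D\|g\|_{L^2}.$$

**Lemma 3.2** (Suen's inequality [11, Theorem 3]). *Let events $\Omega_n$ be indexed by the vertices of a finite graph, such that disjoint families with no edge between them are independent. Put*
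$$\mu=\sum_n\mathbb P(\Omega_n),\qquad \Delta=\sum_{\text{edges }\{n,n'\}}\mathbb P(\Omega_n\cap\Omega_{n'}),\qquad \nu=\max_n\sum_{n'\sim n}\mathbb P(\Omega_{n'}).$$
*The probability that no $\Omega_n$ occurs is at most $\exp(-\min\{\mu^2/(8\Delta),\,\mu/(6\nu),\,\mu/2\})$.*

### 3.2. Recovery analysis under restricted isometry

For $q<1$, the hypothesis of (1.1) alone gives no ℓ_1-tail constant independent of the matrix size.

**Theorem 3.1.** *Let $0<q<1$ and $0<\delta<1/(1+2^{1/q-1/2})$. There are $C,\gamma>0$, depending only on $q$ and $\delta$, with the following properties.*

- *For every $M\times N$ matrix $A$ with $\delta_{2s}\le\delta$, every $c$, and $y=Ac$,*
$$\|\hat c-c\|_2\le C\,(M/s)^{1/q-1}\,\sigma_s(c)_1/\sqrt s .$$
- *If $M\ge3\lceil2s/\delta\rceil$, there are an $M\times(M+1)$ matrix with $\delta_{2s}\le\delta$ and a vector $c$ for which*
$$\|\hat c-c\|_2\ge\gamma\,(M/s)^{1/q-1}\,\sigma_s(c)_1/\sqrt s>0 .$$

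The proof is in Appendix A.

### 3.3. Recovery analysis of PCE coefficients

From now on $A$ is the random Legendre matrix and (2.1) holds. The first lemma bounds from below the cost of a vector with small image.

**Lemma 3.3.** *There is $\gamma_1\in(0,1]$ such that, w.h.p., every $h\in\mathbb R^N$ satisfies*
$$(\gamma_1\|h\|_2)^q\le Q(h)+\big(2\|Ah\|_1/M\big)^q.\tag{3.1}$$

The second lemma constructs vectors of nearly this cost.

**Lemma 3.4.** *(i) Fix $t\in(0,1]$. W.h.p. there are a set $S$ of $b$ indices and vectors $x,c$ with $Ax=Ac$, $\|x_S\|_2=1$, $c_S=0$, and*
$$Q(x)\le q+8^q(1-t^q),\qquad \sigma_k(c)_1\le8t\sqrt b\,e^{-k/(2b)}\quad(k\ge0).$$
*For $t=1$, the vector $x$ is supported on $S$.*

*(ii) Suppose that $M\le d^{1-\kappa}$. W.h.p., for every $r\ge0$ and every $y$ with $\|y\|_2\le r\sqrt M$ and $\|y\|_\infty\le rM^{1/6}$, there is $w$ with $Aw=y$ and $Q(w)\le(8r)^q$.*

These lemmas are proved in Appendices B and C. Their constants occur only inside $q$th powers, which is what allows us to identify the base 2.

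**Theorem 3.2** (Lower bound). *Assume (2.1). W.h.p. there is a vector $c$, depending on the samples, with*
$$\sigma_k(c)_1\le\sqrt b\,e^{-k/(2b)}\qquad\text{for all }k\ge0,\tag{3.2}$$
*such that every solution of (2.2) with exact data $y=Ac$ satisfies*
$$\|\hat c-c\|_2\ge\gamma\,2^{1/q}.$$
*Every ℓ_1 minimizer for the same data has error at most $C$. Both constants depend only on $P$.*

*Proof.* Put $C_1=1+\frac12\log(16/\gamma_1)$ and $t=e^{2C_1}2^{-1/q}$.

Suppose first that $t\le1$, and take $S,x,c$ from Lemma 3.4(i). Since $t^q\ge\frac12+C_1q$,
$$2Q(x)\le2\cdot8^q(q+1-t^q)\le8^q\Big(1-q\log\frac{16}{\gamma_1}\Big)\le(\gamma_1/2)^q .$$
The vector $x$ is feasible for the data $Ac$, so $Q(\hat c)\le Q(x)$. Hence the null vector $x-\hat c$ has $Q(x-\hat c)\le(\gamma_1/2)^q$, and (3.1) gives $\|x-\hat c\|_2\le\frac12$. Consequently
$$\|\hat c-c\|_2\ge\|\hat c_S\|_2\ge\tfrac12 .$$
By homogeneity, the target $c/(8t)$ satisfies (3.2) and has error at least $1/(16t)$.

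If $t>1$, apply Lemma 3.4(i) with parameter $1$ and take the target $(x-c)/15$. It satisfies (3.2), because $x$ is $b$-sparse, $\|x\|_1\le\sqrt b$ and $9\sqrt e<15$. Its data vanish, so the minimizer is zero and the error is at least $1/15\ge1/(16t)$.

Thus $\gamma=e^{-2C_1}/16$ works in both cases. Finally, the error of an ℓ_1 minimizer is a null vector of ℓ_1 norm at most $2\sqrt b$. By Lemma 3.3 with $q=1$, its ℓ_2 norm is at most $2/\gamma_1$. □

**Theorem 3.3** (Matching upper bound). *Assume (2.1) and $M\le d^{1-\kappa}$, and let $s=\lfloor\gamma_1^2b/32\rfloor$. W.h.p., for all $c\in\mathbb R^N$ and $\xi\in\mathbb R^M$, problem (2.2) with $y=Ac+\xi$ is feasible and*
$$\|\hat c-c\|_2\le C\,2^{1/q}\left(\frac{\sigma_s(c)_1}{\sqrt s}+\Big(\frac1M\sum_j|\xi_j|^6\Big)^{1/6}\right).\tag{3.3}$$

*Proof.* Let $r$ be the expression in parentheses, and put $u=c-c_s$. We use Maurey's sampling argument [15]. Let $\bar u$ be the average of $s$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_n)e_n$ with probability $|u_n|/\|u\|_1$. If $u=0$, set $\bar u=0$. Then
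$$\mathbb E\|u-\bar u\|_2^2\le r^2,\qquad \mathbb E\|A(u-\bar u)\|_2^2\le K^2Mr^2 .$$
By Markov's and Hoeffding's inequalities, some realization satisfies
$$\|u-\bar u\|_2\le2r,\qquad\|A(u-\bar u)\|_2\le2Kr\sqrt M,\qquad\|A(u-\bar u)\|_\infty\le2Kr\sqrt{\log M}.$$

The vector $c'=c_s+\bar u$ has a support $S$ of size at most $2s$. Lemma 3.4(ii) applies to $y'=y-Ac'=A(u-\bar u)+\xi$ with $Cr$ in place of $r$. It gives $w$ with $Aw=y'$ and $Q(w)\le(Cr)^q$.

Put $h=\hat c-c'$. Since $c'+w$ is feasible,
$$Q(c')+Q(w)\ge Q(\hat c)\ge Q(c')-Q(h_S)+Q(h_{S^c}).$$
Thus $Q(h)\le2Q(h_S)+Q(w)$. Hölder's inequality and the choice of $s$ give
$$2Q(h_S)\le2q(2s/b)^{1-q/2}\|h\|_2^q\le\tfrac q2(\gamma_1\|h\|_2)^q.\tag{3.4}$$
Now use (3.1), $Ah=y'$ and $1-q/2\ge2^{-q}$ to obtain
$$(\gamma_1\|h\|_2/2)^q\le Q(w)+(2\|y'\|_1/M)^q\le2(Cr)^q .$$
Together with $\|c-c'\|_2\le2r$, this proves (3.3). □

**Remark 3.1.** Condition (3.2) gives $\|c\|_1\le\sqrt b$, so the constant in (3.3) is optimal up to a factor depending only on $P$. Summing over blocks of length $b$ also gives $\|c\|_p\le C(p)\,b^{1/p-1/2}$ for $0<p\le1$. Hence an estimate by $s^{1/2-1/p}\sigma_s(c)_p$, with this $s$ and any fixed $p\le1$, also needs a constant of order at least $2^{1/q}$.

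**Remark 3.2.** Under the hypotheses of Theorem 3.3, each target $c$ chosen independently of the samples satisfies
$$\|\hat c-c\|_2\le C2^{1/q}\sigma_s(c)_2\qquad\text{w.h.p. for }y=Ac.$$
Indeed, apply (3.3) to $c_s$ and $\xi=A(c-c_s)$. Lemma 3.1 and Chebyshev's inequality give $M^{-1}\sum_j|\xi_j|^6\le C\sigma_s(c)_2^6$ w.h.p. This is a valid ℓ_2-tail counterpart of [10, Theorem 3.6].

**Remark 3.3.** A factor $2+2^{1/q}$ also appears in the noise constant (3.8b) of [10]. For sparse targets and a known noise level it can be removed throughout the range (2.1). Let $c$ be $s$-sparse, with $s$ as above, and replace the constraint by $\|Ax-y\|_2\le\varepsilon$, where $\varepsilon\ge\|\xi\|_2$. Then $h=\hat c-c$ satisfies $Q(h)\le2Q(h_S)$ with $S=\operatorname{supp}c$. So (3.1) and (3.4) give $\|h\|_2\le8\varepsilon/(\gamma_1\sqrt M)$.

## 4. Conclusions

For Legendre chaos of fixed degree in high dimension, with $\log^2N\le M\le d^{1-\kappa}$, the ℓ_q tail in the estimates of [10] can be replaced by the ℓ_1 tail. At sparsity of order $M/\log(N/M)$, the best constant has order $2^{1/q}$. The lower bound holds up to $M\le N^{1-\kappa}$, but we have not proved the upper bound in that larger range.

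The lower bound concerns global minimizers and guarantees that hold for all targets at once. It does not assert the same loss for a target fixed before sampling, so it is consistent with the experiments in [10].

## Appendix A: Proof of Theorem 3.1

*Upper bound.* By linear programming, $Aw=A(c-c_s)$ has a solution with at most $M$ nonzero entries and $\|w\|_1\le\sigma_s(c)_1$. The vector $c'=c_s+w$ has the same data as $c$, and
$$\sigma_s(c')_q\le\|w\|_q\le M^{1/q-1}\sigma_s(c)_1 .$$
Thus (1.1) gives the required bound for $\|\hat c-c'\|_2$. Since $\delta<\sqrt2-1$, the case $q=1$ of (1.1), due to Candès [3], applies to the null vector $c-c'$. It gives
$$\|c-c'\|_2\le C\|c-c'\|_1/\sqrt s\le2C\sigma_s(c)_1/\sqrt s .$$
The triangle inequality finishes the proof.

*Lower bound.* Put $k=\lceil2s/\delta\rceil$, $m=M+1-k$ and $\alpha=(2k/m)^{1/q}<1$. Let $h$ consist of $k$ entries $1$ followed by $m$ entries $-\alpha$. Let the rows of $A$ be an orthonormal basis of $h^\perp$. Then $\|Ax\|_2^2=\|x\|_2^2-\langle x,h\rangle^2/\|h\|_2^2$, so $\delta_{2s}\le2s/k\le\delta$.

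Let $c$ consist of $k$ zeros followed by $m$ entries $\alpha$. The feasible vectors are $c+th$, and
$$\|c+th\|_q^q=k|t|^q+2k|1-t|^q$$
has its unique minimum at $t=1$. Hence $\|\hat c-c\|_2\ge\sqrt k$, while $0<\sigma_s(c)_1\le2k(2k/m)^{1/q-1}$. Since $m\ge2M/3$ and $k\le3s/\delta$, the claim follows. □

## Appendix B: Proof of Lemma 3.3

We use a small-ball argument, as in [12]. Lemma 3.1 alone gives the exponent $1/P$, whereas we need the exponent $1$. We obtain it by inserting a weight built from much sparser polynomials. The integration by parts in Step 2 is a standard device of Malliavin calculus; compare [14].

**Step 1: an upper estimate.** We show that, for some $C_0\ge1$, w.h.p.
$$\|Ax\|_1\le C_0M\|x\|_2\qquad\text{for all $b$-sparse }x.\tag{B.1}$$
Let $Z$ be the supremum of $\|Ax\|_1$ over $b$-sparse unit vectors. Let $\epsilon$ be a vector of independent signs, and put $g=A^T\epsilon/(K\sqrt M)$. Each $g_n$ is subgaussian, with $\mathbb Ee^{g_n^2/4}\le\sqrt2$. If $U$ is the average of the $b$ largest $g_n^2$, Jensen's inequality gives $\mathbb EU\le4\log(2N/b)$. By symmetrization and contraction,
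$$\mathbb EZ\le M+2K\sqrt M\,\mathbb E\sqrt{bU}\le CM .$$
Changing one sample changes $Z$ by at most $K\sqrt b$. The Efron–Stein inequality gives $\operatorname{Var}Z\le K^2Mb=o(M^2)$, and (B.1) follows.

**Step 2: a weighted small-ball estimate.** Fix an integer $\tau\ge1$ and $\eta\in(0,1)$. Put $k=\tau b$ and $k_0=\lceil b/\log b\rceil$. Let $x$ be $k$-sparse and $f=f_x$.

Call a variable *light* if it occurs in at least one and at most $k_0$ Legendre terms of $f$. Write $f=F+G$, where $F$ collects the terms with no light variable, and put $v=\|G\|_{L^2}$. At most $Pk/k_0$ variables occur in more than $k_0$ terms. So for large $d$, $F$ has at most $(1+Pk/k_0)^P\le k_0$ terms.

With sums running over the light variables, define
$$u=|F|+v,\qquad\Gamma_i=(1-z_i^2)(\partial_if)^2,\qquad\Gamma=\frac{\sum_i\Gamma_i}{\sum_i\mathbb E\Gamma_i}.$$
If there is no light variable, put $\Gamma=1$. We claim that
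$$\mathbb E\big[u\,\Gamma\,e^{-|f|/\eta}\big]\le3P(P+1)\eta.\tag{B.2}$$
Without light variables this follows from $|f|e^{-|f|/\eta}\le\eta$.

Otherwise let $\mathcal L=\sum_i\partial_i(1-z_i^2)\partial_i$. It annihilates $F$, and each term of $G$ is an eigenfunction of $-\mathcal L$ with eigenvalue in $[2,P(P+1)]$. Therefore
$$\sum_i\mathbb E\Gamma_i\ge2v^2,\qquad\|\mathcal Lf\|_{L^2}\le P(P+1)v .$$
Let $\varphi(t)=\int_0^te^{-|r|/\eta}dr$, so that $|\varphi|\le\eta$. Since $u$ and $F$ do not depend on the light variables, integration by parts gives
$$\mathbb E\Big[u\,e^{-|f|/\eta}\sum_i\Gamma_i\Big]=-\mathbb E\big[u\,(\varphi(f)-\varphi(F))\,\mathcal Lf\big].\tag{B.3}$$

We have $|F|\,|\varphi(f)-\varphi(F)|\le4\eta|G|$. This is immediate if $|G|\ge|F|/2$. Otherwise the left side is at most $|F||G|e^{-|F|/(2\eta)}\le\eta|G|$. Hence the right side of (B.3) is at most
$$\eta\,\mathbb E\big[(4|G|+2v)|\mathcal Lf|\big]\le6P(P+1)\eta v^2,$$
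which proves (B.2).

**Step 3: a lower estimate with the exact rate.** We show that there is $\gamma_0$, independent of $\tau$, such that for each fixed $\tau$, w.h.p.
$$\|Ax\|_1\ge\gamma_0e^{-\tau}M\|x\|_2\qquad\text{for all $\tau b$-sparse }x.\tag{B.4}$$

Put $\zeta=\eta/(2C_0\sqrt\tau)$. Let $\mathcal N$ consist of the $k$-sparse vectors with entries in $(\zeta/\sqrt k)\mathbb Z$ and norm in $[\frac12,2]$. A volume comparison gives
$$|\mathcal N|\le\binom Nk(C/\zeta)^k=e^{(\tau+o(1))M}.$$
Let $\mathcal G$ consist of the following functions arising from $x\in\mathcal N$: all $\Gamma_i/\mathbb E\Gamma_i$ with $i$ light, and all $|F|$ with $\|F\|_{L^2}\ge\frac14$. Each is determined by at most $k_0$ terms of $f_x$ and one variable index. Hence
$$\log|\mathcal G|=O(k_0\log N)=o(M).$$

The function $\psi(t)=\log(\eta+\min\{t,1\})$ is bounded, nondecreasing and concave on $[0,\infty)$. By Lemma 3.1, $\mathbb E\psi(g)\ge\mathbb E\log\min\{g,1\}\ge-C$ for $g\in\mathcal G$. Hoeffding's inequality and a union bound show that, w.h.p.,
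$$\frac1M\sum_j\psi\big(g(z^{(j)})\big)\ge-C-1\qquad\text{for all }g\in\mathcal G.$$

Work on this event, and let $x\in\mathcal N$. The function $\Gamma$ is either $1$ or a convex combination of members of $\mathcal G$. Also, either $u\ge v\ge\frac14$, or $u\ge|F|\in\mathcal G$. So the weight $\omega_x=e^{\psi(u)+\psi(\Gamma)}$ satisfies
$$\prod_j\omega_x(z^{(j)})\ge e^{-CM}.\tag{B.5}$$

On the other hand, $\omega_x\le u\Gamma+3\eta$, so (B.2) gives $\mathbb E[\omega_xe^{-|f_x|/\eta}]\le C\eta$. Apply Markov's inequality to the product of $\omega_xe^{-|f_x|/\eta}$ over the samples. For each $x\in\mathcal N$ this gives
$$\mathbb P\big(\text{(B.5) holds and }\|Ax\|_1\le\eta M\big)\le(C_2\eta)^M,$$
where $C_2\ge1$ does not depend on $\tau$ or $\eta$.

Choose $\eta=e^{-\tau-1}/C_2$. Then w.h.p. $\|Ax\|_1>\eta M$ throughout $\mathcal N$. Any $k$-sparse unit vector $x$ can be rounded, within its support, to some $x'\in\mathcal N$ with $\|x-x'\|_2\le\zeta$. By (B.1),
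$$\|A(x-x')\|_1\le C_0\sqrt\tau\,\zeta M=\eta M/2 .$$
This proves (B.4) with $\gamma_0=1/(2eC_2)$.

**Step 4: summation over blocks.** Fix an integer $J$ with $e^{-qJ}\le q/2$. Assume (B.1), and (B.4) for $\tau=1,\dots,J$.

Split $h$ into blocks $h^{(1)},h^{(2)},\dots$ of $b$ entries, in decreasing order of modulus. Put
$$t_i=b^{1/2-1/q}\|h^{(i)}\|_q,\qquad T_j=\sum_{i\ge j}t_i,\qquad\rho=\|Ah\|_1/M .$$
The $t_i$ are nonincreasing, $\|h^{(i+1)}\|_2\le t_i$, and $Q(h)=q\sum_it_i^q$. Applying (B.4) to the first $j$ blocks and (B.1) to the others gives
$$\gamma_0e^{-j}(\|h\|_2-T_j)\le\rho+C_0T_j .$$
With $H=\gamma_0\|h\|_2/(C_0+\gamma_0)$, it follows that
$$T_j\ge He^{-j}-\rho\qquad(1\le j\le J).\tag{B.6}$$

We prove (3.1) with $\gamma_1$ defined by $\gamma_1\|h\|_2=(1-e^{-1})H/(2e)$. It is trivial if $H/e<\rho$. Otherwise let $n\in\{0,\dots,J\}$ be the largest integer with $He^{-n-1}\ge\rho$. Define $g_i=(1-e^{-1})He^{-i}$ for $1\le i\le n$, and $g_i=0$ for $i>n$.

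By (B.6), $T_j\ge\sum_{i\ge j}g_i$ for all $j$. Therefore, for every $a>0$,
$$\sum_i\min\{t_i,a\}=\min_{j\ge1}\big((j-1)a+T_j\big)\ge\sum_i\min\{g_i,a\}.$$
For $q<1$ we have $t^q=q(1-q)\int_0^\infty\min\{t,a\}a^{q-2}da$, so $\sum t_i^q\ge\sum g_i^q$. For $q=1$ this inequality is the bound on $T_1$. Comparing the sum with an integral,
$$Q(h)\ge(1-e^{-1})^q\big[(H/e)^q-(He^{-n-1})^q\big].$$
If $n<J$, then $(1-e^{-1})He^{-n-1}<(e-1)\rho\le2\rho$. If $n=J$, the bracket is at least $(1-q/2)(H/e)^q\ge(H/(2e))^q$. In both cases (3.1) holds. □

## Appendix C: Proof of Lemma 3.4

Put
$$\theta=\frac q{16},\qquad\beta=\frac\theta{4K},\qquad\lambda=1-\theta+4\theta^2,\qquad m=\lceil\theta M/L\rceil,$$
$$\mathcal Y=\{y\in\mathbb R^M:\ \|y\|_2^2\le2(1-\theta)L,\ \|y\|_\infty\le\beta\}.$$
For a set $I$ of at least $d/\log^3d$ variables, let $\mathcal M_I$ index the multilinear basis functions of degree exactly $P$ in these variables. Its size is $N'=\binom{|I|}P=Me^{L-o(L)}$. Each member shares a variable with at most $P^2N'/|I|$ others. Let $\mathcal K_I$ be the convex hull of the columns $a_n$, $n\in\mathcal M_I$.

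**Step 1: the convex hull.** We show that there is a sequence $\epsilon_d\to0$ with the following properties.

- (a) For each such $I$ and each $y\in\mathcal Y$, $\mathbb P(\operatorname{dist}_2(y,\mathcal K_I)>\epsilon_d)\le\epsilon_d$.
- (b) If $M\le d^{1-\kappa}$ and $I$ contains all variables, then w.h.p. $\operatorname{dist}_2(y,\mathcal K_I)\le\epsilon_d$ for all $y\in\mathcal Y$.

Inclusions of this shape are known for independent entries [13], and the use of a change of measure for random convex hulls goes back at least to [8]. Here the columns are dependent, and we need the exact leading radius $\sqrt{2L}$.

For $n\in\mathcal M_I$ put $W_n=\prod_j(1+y_ja_{jn})>0$. Orthogonality gives
$$\mathbb EW_n=1,\qquad\mathbb EW_nW_{n'}=1\quad(n\ne n').\tag{C.1}$$
Under the probability measure $W_n\,d\mathbb P$, the entries $a_{jn}$ are independent, with mean $y_j$ and variance $1-y_j^2$. For $|t|\le\frac12$ we have $(1+t)\log(1+t)\le t+t^2/2+|t|^3$. So under this measure, $\log W_n$ has variance $O(L)$ and mean
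$$D_y\le(\tfrac12+K\beta)\|y\|_2^2\le(1-\theta/2)L.\tag{C.2}$$

*Proof of (a).* Let $\chi$ equal $1$ up to $(1-\theta/3)L$, vanish from $(1-\theta/4)L$ on, and be linear in between. Its Lipschitz constant is $O(1/L)$. Define
$$\omega_n=W_n\chi(\log W_n),\qquad Z=\frac1{N'}\sum_n\omega_n,\qquad V=\frac1{N'}\sum_n\omega_n(a_n-y).$$
By (C.2) and Chebyshev's inequality, $\mathbb EZ\to1$. By (C.1), $\mathbb EZ^2\le1+e^{(1-\theta/4)L}/N'=1+o(1)$. Thus $Z\to1$ in $L^2$.

The diagonal terms of $\mathbb E\|V\|_2^2$ contribute at most $4K^2Me^{(1-\theta/4)L}/N'=o(1)$.

For the terms with $n\ne n'$, fix a row $j$ and condition on the other rows. Let $W_n^{(j)}$ be the product $W_n$ without its $j$th factor, and put $\chi_n=\chi(\log W_n^{(j)})$. Then $\omega_n(a_{jn}-y_j)=W_n^{(j)}F_n(a_{jn})$, where, uniformly for $|X|\le K$,
$$F_n(X)=\chi_n(1-y_j^2)X+\chi_ny_j(X^2-1)+O(|y_j|/L).$$
We bound the conditional mean of $F_n(a_{jn})F_{n'}(a_{jn'})$ in two cases.

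- If $n$ and $n'$ share no variable, the factors are independent and the mean is $O(y_j^2/L^2)$.
- If they share a variable, each still has a variable that the other lacks. The law of $(a_{jn},a_{jn'})$ is then invariant under separate sign changes. Only the even parts of $F_n$ and $F_{n'}$ contribute, and the mean is $O(y_j^2)$.

Since $\mathbb EW_n^{(j)}W_{n'}^{(j)}=1$, summing over rows and pairs gives
$$\mathbb E\|V\|_2^2=o(1)+O(1/L)+O(L/|I|)=o(1).$$
All bounds are uniform in $y$ and $I$. As $y+V/Z\in\mathcal K_I$ whenever $Z>0$, (a) follows.

*Proof of (b).* Fix $y\in\mathcal Y$ and a unit vector $v\in\mathbb R^M$. Let
$$\Omega_n=\{\langle v,a_n-y\rangle\ge0,\ |\log W_n-D_y|\le L^{3/4}\}.$$
Under $W_n\,d\mathbb P$, the variable $\langle v,a_n-y\rangle$ has mean zero, variance at least $\frac34$ and fourth moment at most $C$. It is therefore nonnegative with probability bounded below. The second condition holds under this measure with probability $1-o(1)$. Consequently $p=\mathbb P(\Omega_n)\ge e^{-D_y-o(L)}$. By (C.1) and Markov's inequality,
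$$\mathbb P(\Omega_n\cap\Omega_{n'})\le e^{-2D_y+2L^{3/4}}\le e^{o(L)}p^2 .$$

Join two indices if they share a variable. By Lemma 3.2 and (C.2), the probability that no $\Omega_n$ occurs is at most
$$\exp\big(-e^{-o(L)}\min\{d,\ Me^{\theta L/2}\}\big)\le\exp(-Md^{\,a})$$
for some fixed $a>0$.

Take a union bound over Euclidean $1/M$-nets of $\mathcal Y$ and of the unit sphere. These nets have size $e^{O(M\log M)}$. Since $\|a_n-y\|_2\le2K\sqrt M$, w.h.p.
$$\max_n\langle v,a_n-y\rangle\ge-O(M^{-1/2})$$
for all $y\in\mathcal Y$ and all unit $v$. Separation by a hyperplane gives (b).

**Step 2: one reduction of the residual.** By Hoeffding's inequality and $\log N\le\sqrt M$, w.h.p.
$$\|a_n\|_2^2\le(1+M^{-1/8})M\qquad(n\in\mathcal M_I).\tag{C.3}$$
Suppose that (C.3) holds, $y\in R\mathcal Y$ with $R>0$, and $\operatorname{dist}_2(y/R,\mathcal K_I)\le\epsilon_d$. We claim that, for large $d$, there is an $m$-sparse $w$ supported in $\mathcal M_I$ with
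$$\|w\|_1\le2\theta R,\qquad y-Aw\in\lambda R\,\mathcal Y.\tag{C.4}$$

We may take $R=1$. Let $\bar a$ be the average of $m$ independent random columns whose mean is within $\epsilon_d$ of $y$. Put $y'=y-2\theta\bar a$. Then
$$\frac{\mathbb E\|y'\|_2^2}{2(1-\theta)L}\le(1-2\theta)^2+\frac{2\theta}{1-\theta}+o(1)\le1-2\theta+8\theta^2+o(1).$$
Since $\lambda^2=1-2\theta+8\theta^2+\theta^2(1-4\theta)^2$, the required ℓ_2 bound holds with probability bounded away from zero.

As $m\ge\theta\sqrt M$, Hoeffding's inequality gives $\|y'\|_\infty\le(1-2\theta)\beta+o(1)\le\lambda\beta$ with probability $1-o(1)$. Some realization satisfies both bounds, which proves (C.4).

**Step 3: the total cost, and part (ii).** Starting in $R\mathcal Y$, successive reductions produce $m$-sparse vectors $w_0,w_1,\dots$ with $\|w_i\|_1\le2\theta R\lambda^i$. By Hölder's inequality and $\theta/m\le1/b$,
$$Q(w_i)\le q\,\frac mb\Big(\frac{2R}{\sqrt b}\Big)^q\lambda^{iq}.$$
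The number $\alpha=-\log\lambda$ satisfies $\theta(1-q/4)\le\alpha\le\frac18$. Since $m/b\to\theta$, we have $m/b\le e^{q/2}\alpha$ for large $d$. Using $q\alpha\le\lambda^{-q}(1-\lambda^q)$ and $2e^{5/8}<4$, we obtain
$$\sum_{i<n}Q(w_i)\le\Big(\frac{4R}{\sqrt b}\Big)^q(1-\lambda^{nq}).\tag{C.5}$$

In (ii) we may assume $r>0$. For large $d$, the vector $y$ lies in $R\mathcal Y$ with $R=2r\sqrt b$, because $M^{1/6}=o(\sqrt b)$. On the events (b) and (C.3), the reduction can be repeated indefinitely. Then $w=\sum_iw_i$ satisfies $Aw=y$ and $Q(w)\le(8r)^q$.

**Step 4: part (i).** Here only (a) is available, so each reduction uses fresh variables. Put $B=\lfloor\log^2d\rfloor$, and choose disjoint groups $I_0,\dots,I_B$ of $\lfloor d/(B+1)\rfloor$ variables. Fix $S\subset\mathcal M_{I_0}$ of size $b$.

Suppose that (C.3) holds for $I_0$. A random choice of signs shows that some $x^0$ with entries $\pm b^{-1/2}$ on $S$, and zero elsewhere, satisfies $\|Ax^0\|_2^2\le2M$ and $\|Ax^0\|_\infty\le M^{1/6}$. Thus $Ax^0\in R\mathcal Y$ with $R=2\sqrt b$.

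Start from the residual $Ax^0$ and visit $I_1,\dots,I_B$ in order. Perform the reduction (C.4) if its hypotheses hold for the current group, and otherwise skip that group. The current residual depends only on earlier groups. By (a) and (C.3), each group is therefore skipped with conditional probability $o(1)$, uniformly. By Markov's inequality, w.h.p. the number $n_1$ of reductions is at least $B/2$.

To remove the last residual, fix $M$ columns outside $S$ and consider the square submatrix that they form. The inner product of one row with a unit vector orthogonal to the other rows is, conditionally on those rows, a polynomial of $L^2$ norm one. By Lemma 3.1, with probability $1-O(1/M)$ every row has distance at least $M^{-2P}$ from the span of the others. Then every column of the inverse has norm at most $M^{2P}$. Hence there is an $M$-sparse $w_*$, vanishing on $S$, with
$$Ax^0=A\Big(\sum_{i<n_1}w_i+w_*\Big),\qquad\|w_*\|_1\le M^{2P+1}\lambda^{n_1}R\sqrt{2L}\le e^{-3\theta n_1/4+O(\log d)}.$$

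Let $n\ge0$ be the largest integer with $\lambda^n\ge t$. It does not depend on $d$, and it is zero if $t=1$. Define
$$x=x^0-\sum_{i<n}w_i,\qquad c=\sum_{n\le i<n_1}w_i+w_* .$$
Then $Ax=Ac$, $x_S=x^0$ and $c_S=0$. Since $Q(x^0)=q$, (C.5) gives the stated bound on $Q(x)$.

It remains to bound $\sigma_k(c)_1$, which vanishes for $k\ge n_1m+M$. For smaller $k$, remove the first $\lfloor k/m\rfloor$ of the vectors $w_i$ in $c$, or all of them if there are fewer. For large $d$ we have $1-\lambda\ge3\theta/4$, $\lambda\ge15/16$ and $\alpha/m\ge1/(2b)$. Therefore
$$\sigma_k(c)_1\le\frac{2\theta R}{1-\lambda}\lambda^{n+\lfloor k/m\rfloor}+\|w_*\|_1\le7t\sqrt b\,e^{-k/(2b)}+\|w_*\|_1 .$$
In this range, $k/(2b)\le(\frac12+o(1))\theta n_1+O(\log d)$. Since $n_1/\log d\to\infty$, we get $\|w_*\|_1\le t\sqrt b\,e^{-k/(2b)}$ for large $d$. This proves (i). □
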